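# Jump-Free Attitude References for All Thrust Directions Need Exactly Three Modes, or Five with Unrestricted Rotor Tilt

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cascaded controllers for underactuated aircraft convert a desired thrust direction and a preferred orientation into a desired attitude. Rubio Scola et al. do this with a memoryless formula that admits a time-varying thrust axis, but its angular velocity is unbounded near inverted commands. This paper determines how far causal rules can improve that step when the desired thrust is nonzero and may point anywhere.

Suppose that commands of bounded speed must produce bounded angular velocity. Then exactly three discrete modes are needed if the thrust axis is confined to a proper compact subset of the sphere, and exactly five if it is unrestricted. In particular, one bit of memory is insufficient. The minimal rules switch without loss of smoothness, and they reproduce the memoryless formula outside an arbitrarily small neighborhood of its singularity.

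With $N\ge5$ modes, the least worst-case rotation rate about the thrust axis is of order $N^{-1/2}$ times the command speed limit. For any bound $\kappa>0$ on this ratio, and with no limit on memory, the least worst-case departure from the preferred orientation is found exactly. That orientation can be delivered whenever it is feasible if and only if $\kappa\ge\sqrt3$.

## I. INTRODUCTION

A thrust-propelled vehicle follows a position reference by pointing its thrust. This fixes two of its three rotational degrees of freedom. The third, rotation about the thrust axis, must be chosen smoothly enough for a torque to produce it.

### A. Attitude References for Underactuated Vehicles

The Geometric Algebra controller of Rubio Scola et al. [1] receives a preferred orientation $R_p$ and a body-frame thrust axis $b$. The axis may vary with time and is outside the controller's authority, as on a tilt-rotor. The desired attitude is obtained by applying to $R_p$ the shortest rotation that takes $R_pb$ to the desired thrust direction $t_d$. The rule needs no memory, has analytic derivatives, and stays as close to $R_p$ as possible.

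However, it is undefined at $t_d=-R_pb$, and its angular velocity is unbounded nearby. The hairy ball theorem excludes any continuous memoryless replacement. It does not say how much memory is needed, how fast the reference must rotate, or how much of the preferred orientation must be given up. These three questions are answered here.

### B. Related Work

The heading construction in [2] is also singular, and jumps of such references in inverted flight are discussed in [3]. The closest remedy is that of Watterson and Kumar [4], used recently in [5]. It switches between two Hopf charts and applies a real-valued yaw offset. The dynamic planner in [6] and the global hybrid design in [7] restrict the vertical component of the required thrust. One logic bit suffices for global tracking of a *given* attitude reference [8]. The separate singularity at zero thrust is treated in [9].

In robotics, Baker and Wampler [10] related repeatable tracking to continuous inverse kinematics. Counting local rules by cohomology products goes back to Schwarz and underlies Farber's topological complexity [11]. That method allows jumps between rules, and here it gives lower bounds of only two and three. Multivalued sections described by finite covers are studied in [12], whereas the branches below may merge and split.

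Bott [13] and Tuffley [14] determined the homotopy types of the spaces of finite subsets of a circle. Obstruction theory then yields continuous set-valued sections, although not smooth switching rules. The switching rules below borrow from tropical convexity [15] the observation that generic ties form a forest. The adversary in Theorem 3 adapts the circle-and-escape strategy of the "lady in the lake" game [16].

### C. Main Results

For causal rules and nonzero thrust commands in arbitrary directions, the contributions are:

- The exact number of modes needed for bounded angular velocity: three for a restricted thrust axis and five for an unrestricted one (Theorem 1).
- Upper and lower bounds of order $N^{-1/2}$ on the rotation rate about the thrust axis with $N\ge5$ modes (Theorem 2).
- The exact trade-off between that rate and the departure from the preferred orientation, which finitely many modes approach arbitrarily closely (Theorem 3).

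These results concern the attitude reference. No new closed-loop stability theorem is claimed.

Section II fixes notation, and Section III models reference generation. Section IV contains the theorems and their proofs. Section V applies them to a tilt-rotor, Section VI compares them with earlier designs, and Section VII concludes.

## II. NOTATION AND TERMINOLOGY

Rotations are written as matrices, so a rotor and its negative are identified. The cross-product matrix of $v$ is $[v]$, and $\mathrm{Rot}(n,s)$ is the rotation by $s$ about $n$.

Let $M=S^2\times S^2$, with points $x=(b,n)$ and speed $|\dot x|=|\dot b|+|\dot n|$. Lengths, distances and norms of one-forms refer to this speed. The angle $\theta(x)\in[0,\pi]$ between $b$ and $n$ is 1-Lipschitz. The set

$$E_x=\{Q\in \mathrm{SO}(3):Qb=n\}$$

is a circle, on which angles act by $Q\oplus s=\mathrm{Rot}(n,s)Q$. These circles form a principal bundle $E$ over $M$.

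Let $Q(t)\in E_{x(t)}$ and $\dot Q=[\omega]Q$. Differentiating $Qb=n$ gives

$$\omega=n\times(\dot n-Q\dot b)+u\,n,\qquad u=\omega\cdot n. \tag{1}$$

The first term has norm at most $|\dot x|$. The free component $u$ is called the *spin*. Replacing $Q$ by $Q\oplus s(t)$ adds $\dot s$ to it. Hence, along a path $\gamma$ in $M$, each initial attitude $Q$ has a unique continuation with zero spin. Its endpoint is the *transport* $P_\gamma Q$. Transport does not depend on the parametrization and is undone by retracing the path.

A *section* is a smooth map $\sigma$, defined on an open set, with $\sigma(x)\in E_x$. The spin of $\sigma(x(t))$ is linear in $\dot x$ and defines the *spin form* of $\sigma$.

For $\theta<\pi$, let $S(x)$ be the shortest rotation from $b$ to $n$. Every $Q\in E_x$ equals $S(x)\oplus\psi$ for a unique *twist* $\psi\in(-\pi,\pi]$. The rotation angle $d$ of $Q$ satisfies $\cos(d/2)=\cos(\theta/2)\cos(\psi/2)$, so it increases with $|\psi|$.

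The Gibbs vector of $S$ is $z=b\times n/(1+b\cdot n)$, and its angular velocity is $(1+b\cdot n)(\dot z+z\times\dot z)$. Since $(1+b\cdot n)\,n\times z=b-(b\cdot n)n$, the spin equals $\dot z\cdot(b+n)$. Because $z\perp b+n$, the spin form of $S$ is

$$\alpha(\dot x)=-z\cdot(\dot b+\dot n),\qquad |\alpha|=\tan(\theta/2). \tag{2}$$

The form $\alpha$ involves only the components of $\dot b,\dot n$ normal to the plane of $b$ and $n$, while $\dot\theta$ involves only the in-plane components. The Cauchy–Schwarz inequality, applied to $\dot b$ and $\dot n$ separately, gives

$$c\,|\dot\theta|+|\alpha(\dot x)|\le\sqrt{c^2+\tan^2(\theta/2)}\;|\dot x|\qquad(c\ge0). \tag{3}$$

At $\theta=0$ this follows from $|\dot\theta|\le|\dot x|$.

Finally, suppose that $b$ is fixed and $n$ has polar coordinates $(\theta,\varphi)$ about $b$. By (2), a continuous real lift of the twist obeys

$$\dot\psi=u+\tan(\theta/2)\sin\theta\;\dot\varphi. \tag{4}$$

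## III. DEVELOPMENT OF A MODEL FOR REFERENCE GENERATION

Put $n=R_p^\top t_d$ and write the desired attitude as $R_d=R_pQ$. The alignment condition $R_db=t_d$ becomes $Q\in E_x$, and the rule of [1] becomes $Q=S(x)$. All rates are thus measured relative to the preferred orientation. The lower bounds need only $R_p\equiv I$, so they also cover rules that use $R_p$ in other ways.

**Assumption 1.** The desired thrust is nonzero, and the thrust axis lies in a nonempty compact *tilt range* $B\subseteq S^2$. A *command* is any $C^\infty$ curve $x:[0,\infty)\to B\times S^2$ with $|\dot x|\le1$.

**Assumption 2.** The reference is deterministic and causal. If two commands agree on $[0,T]$, with $T>0$, then so do the outputs.

The speed limit only fixes the unit of time. For an ordinary quadrotor, $B$ is a single point.

### A. Generators and Automata

**Definition 1.** A *generator* assigns to each command a locally Lipschitz output $Q(t)\in E_{x(t)}$, subject to Assumption 2.

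- Its *spin ratio* is the least $\kappa$ such that $|u|\le\kappa$ almost everywhere for every command.
- Its *multiplicity* is the supremum, over $x$, of the number of distinct outputs that can occur while the command is at $x$.

By (1), a finite spin ratio is equivalent to a uniform bound on angular velocity. If the output is a function of the present command and of a memory with $N$ possible values, the multiplicity is at most $N$. This holds however the memory is updated.

The definition also covers feedback laws with no explicit reference. Let $e_3$ point down and let the desired position satisfy $\ddot\xi_d=g(e_3-n)$. Exact tracking with nonnegative thrust and no disturbance forces the vehicle's attitude $R$ to satisfy $Rb=n$. If $R$ depends causally on the command, it is itself a generator, and the vehicle serves as the memory.

The upper bounds on memory are attained in a much narrower class.

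**Definition 2.** An *automaton* has a threshold $\varepsilon>0$ and finitely many modes $q$. Each mode has a section $Q_q$ on an open set $U_q$, and a Lipschitz guard $\lambda_q:B\times S^2\to\mathbb R$ with $\{\lambda_q\ge\varepsilon\}\subset U_q$.

- It starts in a mode, determined by $x(0)$, with $\lambda_q\ge3\varepsilon$.
- In mode $q$ it outputs $Q_q(x)$ until $\lambda_q(x)=\varepsilon$.
- It then moves to a mode $q'=q'(q,x)$ such that $\lambda_{q'}(x)\ge3\varepsilon$ and $Q_{q'}=Q_q$ on a neighborhood of $x$.

The command must travel a fixed positive distance between switches. The output is as smooth as the command, and its derivatives follow from the chain rule. By compactness, the spin is at most a constant times $|\dot x|$, at any command speed.

### B. Attainable Attitudes

Fix a generator with spin ratio at most $\kappa<\infty$. Let $\mathcal R(x)\subseteq E_x$ be the closure of the set of its outputs at $x$. Constant commands show that this set is nonempty.

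**Lemma 1.** Let $\gamma:[0,\ell]\to B\times S^2$ be smooth with speed at most one, and let $Q\in\mathcal R(\gamma(0))$. Then $\mathcal R(\gamma(\ell))$ contains $P_\gamma Q\oplus s$ for some $|s|\le\kappa\ell$. If $B$ is a point or the whole sphere, then $\mathcal R$ is continuous in the Hausdorff metric.

*Proof.* First suppose that $Q$ is the output at time $T$ under a command $x$ with $x(T)=\gamma(0)$. For $\eta>0$, form a new command by smooth reparametrization. It follows $x$ until $T+\eta$, then retraces its path and rests at $x(T)$ by time $T+4\eta$. It then traverses $\gamma$, from rest to rest, in time $\ell+\eta$.

By causality, the output at time $T$ is still $Q$. The retraced portion has trivial transport. The final output is therefore $P_\gamma Q\oplus s$ with $|s|\le\kappa(\ell+5\eta)$. Letting $\eta\to0$, and then taking limits in $Q$, proves the first claim by compactness.

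Apply this claim to a shortest path, in both directions. By (1), $\mathcal R$ is $(1+\kappa)$-Lipschitz. ∎

## IV. REFERENCE DESIGN AND LOWER BOUNDS

### A. Switching Without Jumps

Local sections cannot be made to agree on all their overlaps, because they would then form a global section. An automaton needs agreement only where it switches. The next lemma arranges the switches so that these constraints are always solvable.

**Lemma 2.** Let $U_1,\dots,U_N$ be an open cover of a compact manifold, with a subordinate smooth partition of unity $\lambda=(\lambda_1,\dots,\lambda_N)$. Let $\phi_{ij}:U_i\cap U_j\to\mathbb R$, $i\ne j$, be arbitrary smooth functions, and put $\varepsilon=1/(4N)$. There are smooth functions $h_1,\dots,h_N$ with the following property. Whenever $\lambda_i(x)=\varepsilon$, some $j$ satisfies $\lambda_j(x)\ge3\varepsilon$ and

$$h_i-h_j=\phi_{ij}\quad\text{near }x. \tag{5}$$

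Moreover,

$$h_i=\sum_{j\ne l}w_i^{jl}(\lambda)\,\phi_{jl}, \tag{6}$$

where the smooth functions $w_i^{jl}$ depend only on $N$ and are supported in $\{\lambda_j>0,\ \lambda_l>0\}$.

*Proof.* Let $\Delta$ be the simplex of weight vectors $p=(p_1,\dots,p_N)$. Choose numbers $c_{ij}\in(0,\varepsilon)$ that are linearly independent over $\mathbb Q$. For $j\ne i$, define the closed sets

$$G_{ij}=\{p\in\Delta:\ p_i=\varepsilon,\ \ p_j+c_{ij}\ge p_l+c_{il}\text{ for all }l\ne i\}.$$

For fixed $i$ they cover $\{p_i=\varepsilon\}$. Some weight is at least $4\varepsilon$, so $p_j\ge3\varepsilon$ on $G_{ij}$.

Let $\Gamma(p)$ be the graph on $\{1,\dots,N\}$ with an edge $(i,j)$ whenever $p\in G_{ij}$. Each edge joins a vertex of weight $\varepsilon$ to one of weight at least $3\varepsilon$. An undirected cycle would therefore alternate, as $j_0,i_1,j_1,\dots,i_m,j_m=j_0$ with $m\ge2$. The tie at $i_r$ gives

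$$p_{j_r}-p_{j_{r-1}}=c_{i_rj_{r-1}}-c_{i_rj_r}.$$

Summing over $r$ yields a rational relation among $2m$ distinct numbers $c_{ij}$, which is impossible. Hence $\Gamma(p)$ is a forest.

On a forest, the equations $h_i-h_j=\phi_{ij}$, one per edge, are solvable. Assign zero to one root in each tree and propagate along the edges. This gives a solution $h^p$ whose entries are signed sums of the edge functions.

Choose a neighborhood $W_p$ of $p$ that misses every $G_{ij}$ not containing $p$. Shrink it so that both endpoints of each edge of $\Gamma(p)$ have positive weight on $W_p$. Take a finite subcover of $\Delta$ and a subordinate smooth partition of unity $\rho_p$, and set

$$h=\sum_p\rho_p(\lambda)\,h^p.$$

This has the form (6), and each term extends smoothly by zero. Near $G_{ij}$, only terms with $p\in G_{ij}$ are present. Each such $h^p$ satisfies the equation for the edge $(i,j)$, and the weights sum to one. This proves (5). ∎

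### B. The Minimal Number of Modes

Let $\mathcal F_N$ be the space of nonempty subsets of $\mathbb R/2\pi\mathbb Z$ with at most $N$ points, with the Hausdorff metric. It is compact, being a continuous image of the $N$-torus.

**Lemma 3.** If $N\le2k$, there are an integer $p\ge1$ and a continuous map $G:\mathcal F_N\to\mathbb C^k\setminus\{0\}$ with $G(A+s)=e^{ips}G(A)$.

*Proof.* The Fourier coefficients

$$c_j(A)=\int_0^{2\pi}\operatorname{dist}(t,A)\,e^{ijt}\,dt$$

are Lipschitz in $A$ and satisfy $c_j(A+s)=e^{ijs}c_j(A)$. The distance function is real and nonconstant, so $c_j(A)\ne0$ for some $j\ge1$. By compactness, there is an $m$ such that $c_1,\dots,c_m$ have no common zero. With $p=m!$, the map $H=(c_j^{\,p/j})_{j\le m}$ is Lipschitz, never vanishes, and satisfies $H(A+s)=e^{ips}H(A)$.

Call $\Lambda\in\mathbb C^{k\times m}$ *bad* if $\Lambda H(A)=0$ for some $A$. After a translation, $A=\{0,t_1,\dots,t_{N-1}\}$, with repetitions allowed. Where $H_j(A)\ne0$, this equation expresses column $j$ of $\Lambda$ as a locally Lipschitz function of the other columns and of $t_1,\dots,t_{N-1}$.

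The bad matrices are therefore covered by $m$ locally Lipschitz images of open sets of real dimension $2k(m-1)+N-1<2km$. They have measure zero. Take $G=\Lambda H$ for any other $\Lambda$. ∎

Four standard facts about the Euler class will be used [17]:

- It vanishes if the bundle has a nowhere-zero continuous section.
- It is multiplicative under direct sums.
- It is additive under tensor products of complex line bundles.
- It is twice a generator for the tangent bundle of $S^2$.

**Theorem 1 (Minimal Memory).** *Under Assumptions 1 and 2, let $N^*=3$ if $B\ne S^2$, and $N^*=5$ if $B=S^2$.*

*(a) Every generator with finite spin ratio has multiplicity at least $N^*$.*

*(b) For every $\delta>0$, there is an automaton with $N^*$ modes whose output equals $S(x)$ whenever $\theta(x)\le\pi-\delta$.*

*Proof.* (a) If $B\ne S^2$, restrict the generator to commands in $X=\{b_0\}\times S^2$, for some $b_0\in B$, and put $k=1$. Otherwise put $X=M$ and $k=2$. Suppose that the multiplicity is at most $2k$.

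For $Q\in E_x$, define

$$A(x,Q)=\{s:\ Q\oplus s\in\mathcal R(x)\}\in\mathcal F_{2k}.$$

This map is continuous by Lemma 1, and $A(x,Q\oplus s)=A(x,Q)-s$. With $G$ from Lemma 3, the function $G\circ A$ never vanishes and is multiplied by $e^{-ips}$ under $Q\mapsto Q\oplus s$.

Let $L$ be the complex line bundle over $X$ associated with $E$, and let $\mathsf e$ be its Euler class. Then $G\circ A$ is a nowhere-zero section of the sum of $k$ copies of $L^{\otimes p}$. Hence $(p\,\mathsf e)^k=0$. Since $H^{2k}(X;\mathbb Z)=\mathbb Z$, it follows that $\mathsf e^k=0$.

Over $\{b_0\}\times S^2$, the map $Q\mapsto Qv$, for a fixed unit vector $v\perp b_0$, identifies $E$ with the unit tangent bundle. Its Euler number is $\pm2$, which is a contradiction when $k=1$.

Over $S^2\times\{n_0\}$, the map $Q\mapsto Q^\top v$, with $v\perp n_0$, does the same. Let $y_1,y_2$ be the standard generators of $H^2(M;\mathbb Z)$. Then

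$$\mathsf e=\pm2y_1\pm2y_2,\qquad \mathsf e^2=\pm8\,y_1y_2\ne0,$$

which is a contradiction when $k=2$.

(b) First let $X$ be $\{b_0\}\times S^2$ or $M$. Triangulate $X$ so finely that the open vertex stars of the barycentric subdivision have diameter less than $\delta$. Color each vertex by the dimension of the simplex whose barycenter it is. This uses $\dim X+1$ colors, that is, three or five. Stars of one color are disjoint. Each star is contractible, and so is each nonempty intersection of two stars.

Choose a section on every star, using $S$ on the stars that miss $\{\theta=\pi\}$. This defines a section $\sigma_i$ on the union $U_i$ of the stars of color $i$. By contractibility, $\sigma_j=\sigma_i\oplus\phi_{ij}$ on $U_i\cap U_j$ for a smooth real function $\phi_{ij}$. Take $\phi_{ij}=0$ where both stars carry $S$.

Apply Lemma 2, and give mode $i$ the guard $\lambda_i$ and the section $Q_i=\sigma_i\oplus h_i$. Near a switching point, (5) gives

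$$Q_j=\sigma_i\oplus(\phi_{ij}+h_j)=Q_i,$$

so this is an automaton. If $\theta(x)\le\pi-\delta$, every star containing $x$ carries $S$. Then $h_i(x)=0$ by (6), and the output is $S(x)$.

For a general $B\ne S^2$, choose $b_0$ with $-b_0\notin B$. The rotation $T=S(b,b_0)$ is smooth in $b$ near $B$. Run the three-mode automaton on $(b_0,Tn)$ and output $T^\top Q_i(b_0,Tn)\,T$. This rotation maps $b$ to $n$. The angle $\theta$ is unchanged and $T^\top S(b_0,Tn)\,T=S(b,n)$, which completes the proof. ∎

Theorem 1 shows that the formula of [1] can be kept everywhere except near its singularity, at the cost of two or three bits. The construction applies unchanged to signed rotors, with angles taken modulo $4\pi$, so the sign needs no further memory.

Approximate alignment does not lower the count. Suppose that a causal rule has uniformly bounded angular velocity and merely keeps $Qb$ a fixed positive distance away from $-n$. Then $S(Qb,n)\,Q$ is a generator with finite spin ratio and no greater multiplicity.

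### C. Memory Versus Spin

Pure transport has zero spin but stores a real number. The next lemma quantizes any smooth spin law of the form $u=a(\dot x)$.

**Lemma 4.** Let $a$ be a smooth one-form on $M$. There is a constant $C$ such that, for all small $r>0$, some automaton on $M$ has at most $Cr^{-2}$ modes and has all its spin forms within $Cr$ of $a$.

Suppose also that $a=\alpha$ on $\{\theta\le\theta_2\}$ and that $\theta_1<\theta_2<\pi$. Then, for small $r$, each mode $q$ can be taken to have a constant twist $\chi_q$ on $U_q\cap\{\theta\le\theta_1\}$.

*Proof.* Constants below are independent of $r$. Balls refer to the Riemannian product metric, whose norm is within a factor $\sqrt2$ of the speed.

Take a maximal $r$-separated set of points $v$, and let $D_v$ be the open ball of radius $2r$ about $v$. By volume comparison, each ball meets a bounded number of others. The balls can thus be given $N_0$ colors, with $N_0$ independent of $r$, so that balls of one color are disjoint. Normalizing radial bump functions and summing by color gives a partition of unity with $|d\lambda_i|\le C/r$.

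For $R_v\in E_v$, the section $R_vS(b,R_v^\top n)$ has a spin form of norm at most $Cr$ on $D_v$, by (2). Rotate it about $n$ by the function that is linear in normal coordinates at $v$ and has differential $a$ at $v$. The resulting section $\sigma_v$ has a spin form within $Cr$ of $a$. Under the additional hypothesis, use $\sigma_v=S$ instead whenever $D_v\subset\{\theta\le\theta_2\}$.

On the convex set $D_v\cap D_{v'}$, write $\sigma_{v'}=\sigma_v\oplus\phi$. The differential $d\phi$ is the difference of the two spin forms. Hence $|d\phi|\le Cr$, and $\phi$ varies by at most $Cr^2$. With $K=\lceil r^{-2}\rceil$, there is therefore an integer $m_{vv'}$ such that

$$\phi=2\pi m_{vv'}/K+\tilde\phi,\qquad|\tilde\phi|\le Cr^2,\qquad|d\tilde\phi|\le Cr.$$

Take $m_{vv'}=0$ and $\tilde\phi=0$ when both balls carry $S$.

Apply Lemma 2 to the functions $\tilde\phi$. By (6), $|dh_i|\le Cr$. Let $\sigma_i$ collect the sections of color $i$, and define modes $(i,k)$, for $k\in\mathbb Z/K\mathbb Z$, by

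$$Q_{i,k}=\sigma_i\oplus(h_i+2\pi k/K),$$

with guard $\lambda_i$. When Lemma 2 directs a switch from color $i$ to color $j$, at a point of $D_v\cap D_{v'}$, move to mode $(j,k-m_{vv'})$. By (5), the two sections agree nearby.

There are $N_0K$ modes, and their spin forms are within $Cr$ of $a$. Under the additional hypothesis and for small $r$, every ball meeting $\{\theta\le\theta_1\}$ carries $S$. On that set $h_i=0$, so the twist is $2\pi k/K$ modulo $2\pi$. ∎

**Theorem 2 (Memory and Spin).** *Under Assumptions 1 and 2, for every tilt range, a generator of multiplicity at most $N$ has spin ratio*

$$\kappa\ge\frac1{\sqrt{4N-1}}.$$

*Conversely, there is an absolute constant $C$ such that, for every $N\ge5$, some automaton with at most $N$ modes has spin ratio at most $C/\sqrt N$.*

*Proof.* Assume $\kappa<\infty$ and fix $b$. Consider a circle of constant $\theta$ with $y=\tan(\theta/2)>\kappa$. Its length is $\ell=4\pi y/(1+y^2)$.

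At a point $x$ of this circle, the real lifts of the twists in $\mathcal R(x)$ form a $2\pi$-periodic set with at most $N$ points per period. This set has a gap of length at least $2\pi/N$. Apply Lemma 1 to the left endpoint of the gap and one lap of the circle. By (4), the set contains another point, larger by an amount between $(y-\kappa)\ell>0$ and $(y+\kappa)\ell$.

Thus $(y+\kappa)\ell\ge2\pi/N$. Letting $y\downarrow\kappa$ gives $4N\kappa^2\ge1+\kappa^2$.

For the converse with large $N$, apply Lemma 4 with $a=0$ and $r$ proportional to $N^{-1/2}$. For the finitely many remaining $N\ge5$, use the five-mode automaton of Theorem 1 and enlarge $C$. ∎

Up to constant factors, two additional bits of memory halve the required rotation rate about the thrust axis.

### D. Spin Versus the Preferred Orientation

For $\kappa>0$, put $\theta_\kappa=2\arctan\kappa$ and $W(\theta)=\sqrt{\kappa^2-\tan^2(\theta/2)}$. Define

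$$\Psi_\kappa(\theta)=\max\Big\{0,\ \pi-\int_\theta^{\theta_\kappa}W(s)\,ds\Big\}\qquad(0\le\theta\le\theta_\kappa),$$

and $\Psi_\kappa(\theta)=\pi$ for $\theta\ge\theta_\kappa$. The substitution $y=\tan(s/2)$ gives $\int_0^{\theta_\kappa}W=\pi(\sqrt{1+\kappa^2}-1)$. Therefore

$$\Psi_\kappa(0)=\pi\max\{0,\ 2-\sqrt{1+\kappa^2}\}. \tag{7}$$

**Theorem 3 (Optimal Twist).** *Under Assumptions 1 and 2, fix any tilt range and $\kappa>0$.*

*(a) For every generator with spin ratio at most $\kappa$ and every $\theta\in[0,\pi)$, the supremum of $|\psi|$ over its outputs at angle $\theta$ is at least $\Psi_\kappa(\theta)$.*

*(b) Some generator with spin ratio at most $\kappa$ satisfies $|\psi|\le\Psi_\kappa(\theta)$ whenever $\theta<\pi$.*

*(c) For every $\eta>0$, some automaton with spin ratio at most $\kappa$ satisfies $|\psi|\le\Psi_\kappa(\theta)+\eta$ whenever $\theta<\pi$. If $\kappa>\sqrt3$, it can also be made to output $S(x)$ for all sufficiently small $\theta$.*

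*Proof.* (a) Restrict to commands with a fixed $b$. Let $D(\theta)$ be the largest $|\psi|$ in the sets $\mathcal R(x)$ at angle $\theta$. By Lemma 1, $D$ is continuous on $[0,\pi)$. Write $y=\tan(\theta/2)$.

Suppose first that $\theta>\theta_\kappa$. Apply Lemma 1 repeatedly to arcs of length $h$ on the circle of constant $\theta$. By (4), each step raises the lifted twist by between $(y-\kappa)h>0$ and $(y+\kappa)h$. The twist therefore comes within $(y+\kappa)h$ of $\pi$ modulo $2\pi$. Letting $h\to0$ and using continuity gives $D=\pi$ on $[\theta_\kappa,\pi)$.

Now let $0<\theta'<\theta''<\theta_\kappa$. Start from an attitude attaining $D(\theta'')$, and descend to $\theta'$ along the unit-speed curves

$$\dot\theta=-\sqrt{1-y^2/\kappa^2},\qquad\sin\theta\;\dot\varphi=\pm y/\kappa.$$

Divide the descent into steps of lengths $h_i\le h$, and apply Lemma 1 to each. On each step, choose the sign of the current twist, taking $+$ if it is zero.

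By (4), transport changes the twist by $\pm\int y^2/\kappa\,dt$, and the generator adds at most $\kappa h_i$ in absolute value. Put

$$I_i=\kappa h_i-\int_{\text{step }i}\frac{y^2}{\kappa}\,dt=\int_{\text{step }i}W\,|d\theta|\ \ge0.$$

If the current twist is $\psi\ge0$, the next lifted twist lies in $[\psi-I_i,\ \pi+2\kappa h]$. The case $\psi<0$ is symmetric. Hence

$$|\psi_{\rm next}|\ge\min\{|\psi|-I_i,\ \pi-2\kappa h\}.$$

Induction gives $D(\theta')\ge D(\theta'')-2\kappa h-\int_{\theta'}^{\theta''}W$. Let $h\to0$ and then $\theta''\uparrow\theta_\kappa$. This proves $D(\theta')\ge\Psi_\kappa(\theta')$, and continuity covers $\theta'=0$.

(b) Let $a=\min\{1,\kappa^2\cot^2(\theta/2)\}\,\alpha$, with $a=0$ at $\theta=0$ and $\theta=\pi$. This form is continuous, has norm at most $\kappa$, and equals $\alpha$ for $\theta\le\theta_\kappa$. Let $P(t)\in E_{x(t)}$ have spin $a(\dot x)$, with $P(0)$ chosen as a function of $x(0)$.

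On each maximal time interval where $\theta<\theta_\kappa$, the twist $\chi\in(-\pi,\pi]$ of $P$ is constant. Output $Q=P\oplus s$, where

$$s=-(\chi/\pi)\,(\pi-\Psi_\kappa(\theta))$$

on these intervals and $s=0$ elsewhere. This rule is causal.

The function $\pi-\Psi_\kappa(\theta(t))$ is Lipschitz and vanishes outside the intervals, and $|\chi|\le\pi$. Hence $s$ is Lipschitz. Outside the intervals, $\dot s=0$ almost everywhere, so $|u|\le\kappa|\dot x|$ there.

Inside the intervals, the twist of $Q$ is $(\chi/\pi)\Psi_\kappa(\theta)$, as required. By (3), almost everywhere,

$$|u|\le W|\dot\theta|+|\alpha(\dot x)|\le\kappa|\dot x|.$$

(c) Approximate $W$ in $L^1$ by a smooth function $\tilde W$ with $0\le\tilde W\le W$ and compact support in $(0,\theta_\kappa)$. In the definition of $\Psi_\kappa$, replace $W$ by $\tilde W$, and mollify $\max\{0,\cdot\}$ with a narrow symmetric kernel. This gives a smooth function $\Phi$ such that:

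- $0\le\Phi\le\min\{\pi,\Psi_\kappa+\eta\}$, and $0\le\Phi'\le W$ on $[0,\theta_\kappa]$.
- $\Phi$ is constant near zero and equals $\pi$ on $[\theta_0,\pi]$, for some $\theta_0<\theta_\kappa$.

If $\kappa>\sqrt3$, then $\int_0^{\theta_\kappa}W>\pi$, so a close enough approximation has $\Phi=0$ near zero.

Choose $\theta_0<\theta_1<\theta_2<\theta_3<\theta_\kappa$. Let $a$ be $\alpha$ times a smooth cutoff, with values in $[0,1]$, that is one for $\theta\le\theta_2$ and zero for $\theta\ge\theta_3$. Then $\sup|a|<\kappa$. For small $r$, Lemma 4 gives an automaton whose spin forms have norm at most $\kappa$. Replace its sections by

$$Q_q\oplus\chi_q\big(\Phi(\theta)/\pi-1\big).$$

They remain smooth, because $\Phi$ is constant near $0$ and $\pi$. At a switch with $\theta\le\theta_1$, both modes have the same $\chi_q$. Near any other switch, nothing has changed. The result is therefore an automaton.

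For $\theta<\theta_1$ its twist is $(\chi_q/\pi)\Phi(\theta)$, and (3) bounds its spin by $\kappa|\dot x|$. For $\theta\ge\theta_1$ its spin is unchanged and $|\psi|\le\pi=\Phi$. ∎

The generator in part (b) is optimal at every angle simultaneously. The preferred orientation is feasible exactly when $\theta=0$. By (7), a generator can deliver it at every such instant if and only if $\kappa\ge\sqrt3$. No amount of memory lowers this threshold.

## V. CASE OF STUDY: A QUAD TILT-ROTOR AIRCRAFT

The vehicle of [1] has position $\xi$, attitude $R$, body angular velocity $\Omega$, thrust $f$, torque $\tau$ and disturbance $w$. In matrix form,

$$m\ddot\xi=mge_3-fRb+w,\qquad\dot R=R[\Omega],\qquad J\dot\Omega+\Omega\times J\Omega=\tau.$$

### A. First Scenario: Passing Near an Inverted Command

Take $R_p=I$, $b=e_3$ and $\ddot\xi_d=g(e_3-n)$, where

$$n(t)=\sin t\;e_1+\cos t\,(\sin\delta\;e_2+\cos\delta\;e_3).$$

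The nominal thrust is constant at $mg$. The derivatives of $\xi_d$ of orders two to four are bounded independently of $\delta$. Nevertheless, at $t=\pi$, equation (2) gives the memoryless rule a spin of magnitude $\cot(\delta/2)$. This is about $115$ for $\delta=1^\circ$, and it diverges as $\delta\to0$.

The thrust axis simulated in [1] stays on an arc of $45^\circ$. By Theorem 1, three modes remove this divergence over that entire tilt range, and two cannot.

### B. Second Scenario: Returning to Level Flight

For a fixed vertical thrust axis and a constant level $R_p$, the number $\kappa$ is the permitted yaw rate divided by the largest turning rate of the thrust command. Equation (7) gives the least worst-case heading error at an instant of level flight.

| Spin ratio $\kappa$ | $0.5$ | $1$ | $1.5$ | $\ge\sqrt3$ |
|---|---|---|---|---|
| Heading error | $158.8^\circ$ | $105.4^\circ$ | $35.5^\circ$ | $0$ |

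### C. Use in the Cascade

Let $\tilde\xi=\xi-\xi_d$. Let $k(\tilde\xi,\dot{\tilde\xi})$ be a smooth feedback with $\sup|k|<\inf|ge_3-\ddot\xi_d|$, so that $F=ge_3-\ddot\xi_d+k$ never vanishes. Set $f=m|F|$ and $t_d=F/|F|$, and obtain $R_d$ from an automaton.

Suppose that $\xi_d\in C^4$, $b,R_p\in C^2$ and $w\in C^1$. The chain rule then gives the desired body rate $\Omega_d$ and its derivative from the signals used in [1], which include acceleration and jerk. Put $R_e=R_d^\top R$ and $\Omega_e=\Omega-R_e^\top\Omega_d$. For any attitude feedback $\nu$, the torque

$$\tau=\Omega\times J\Omega+J\big(\nu-\Omega_e\times R_e^\top\Omega_d+R_e^\top\dot\Omega_d\big)$$

yields

$$\ddot{\tilde\xi}=-k+|F|\,R_d(b-R_eb)+w/m,\qquad\dot R_e=R_e[\Omega_e],\qquad\dot\Omega_e=\nu.$$

No error variable jumps at a switch, and the coupling term has norm $|F|\,|b-R_eb|$ in every mode. The cascade structure is thus retained for all thrust directions.

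## VI. COMPARATIVE ANALYSIS

| Reference | Memory in the attitude reference | Thrust directions |
|---|---|---|
| [1] | None | Singular at $t_d=-R_pb$ |
| [2] | None | Singular along the heading vector |
| [4], [5] | Chart index, with a real yaw offset | All, with the thrust along a fixed body axis |
| Theorem 1, $B\ne S^2$ | Three modes, minimal | All, with restricted tilt |
| Theorem 1, $B=S^2$ | Five modes, minimal | All, with arbitrary tilt |

The hairy ball theorem rules out one attitude per command. Theorem 1 also rules out two, and it rules out three and four for an unrestricted thrust axis. Generating a smooth reference therefore takes more discrete memory than the single bit used to track one in [8].

The lower bounds in Theorems 2 and 3 do not depend on how a generator is built. They apply to chart switching, to dynamic planners, and to any other causal rule that aligns the thrust exactly for every command.

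## VII. CONCLUSIONS

For nonzero thrust in arbitrary directions, the memoryless attitude reference of [1] can be made smooth, with bounded angular velocity, by adding three modes. Five are needed if the thrust axis is unrestricted, and neither number can be reduced. The best spin ratio with $N\ge5$ modes has order $N^{-1/2}$. The exact price in preferred orientation is $\Psi_\kappa$, which vanishes at feasible commands precisely when $\kappa\ge\sqrt3$.

### A. Future Work

The constants in Theorem 2 are not matched, and the least spin ratios of the three-mode and five-mode automata remain unknown. Sharp limits under a bound on torque, and commands that pass through zero thrust, are also left open.

## REFERENCES

[1] I. Rubio Scola, O. A. Garcia Alcantara, S. Sandoval, E. S. Espinoza Quesada, H. Haimovich, and L. R. Garcia Carrillo, "Globally asymptotically stable trajectory tracking of underactuated UAVs using geometric algebra," arXiv:2509.03484, 2025.

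[2] T. Lee, M. Leok, and N. H. McClamroch, "Geometric tracking control of a quadrotor UAV on SE(3)," in *Proc. IEEE Conf. Decision and Control*, 2010.

[3] M. Faessler, A. Franchi, and D. Scaramuzza, "Differential flatness of quadrotor dynamics subject to rotor drag for accurate tracking of high-speed trajectories," arXiv:1712.02402, 2017.

[4] M. Watterson and V. Kumar, "Control of quadrotors using the Hopf fibration on SO(3)," in *Robotics Research*. Springer, 2020.

[5] G. Rodriguez et al., "AcroRL: Learning aggressive quadrotor inversion using bidirectional thrust," arXiv:2605.24301, 2026.

[6] D. Invernizzi, M. Lovera, and L. Zaccarian, "Dynamic attitude planning for trajectory tracking in underactuated VTOL UAVs," arXiv:1810.04494, 2018.

[7] L. Martins, C. Cardeira, and P. Oliveira, "Robust global position and heading tracking on SE(3) via saturated hybrid feedback," arXiv:2603.18069, 2026.

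[8] C. G. Mayhew, R. G. Sanfelice, and A. R. Teel, "Quaternion-based hybrid control for robust global attitude tracking," *IEEE Trans. Autom. Control*, vol. 56, no. 11, 2011.

[9] I. J. Willebeek-LeMair and C. A. Woolsey, "Practical complete tracking through gimbaled unidirectional actuation with application to multirotor UAVs," arXiv:2610.31962, 2026.

[10] D. R. Baker and C. W. Wampler, "On the inverse kinematics of redundant manipulators," *Int. J. Robot. Res.*, vol. 7, no. 2, 1988.

[11] M. Farber, "Topological complexity of motion planning," *Discrete Comput. Geom.*, vol. 29, 2003.

[12] M. C. Crabb, "A Poincaré–Hopf theorem for n-valued vector fields," arXiv:2502.19945, 2025.

[13] R. Bott, "On the third symmetric potency of $S_1$," *Fund. Math.*, vol. 39, 1952.

[14] C. Tuffley, "Finite subset spaces of $S^1$," *Algebr. Geom. Topol.*, vol. 2, 2002.

[15] M. Develin and B. Sturmfels, "Tropical convexity," *Doc. Math.*, vol. 9, 2004.

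[16] T. Başar and G. J. Olsder, *Dynamic Noncooperative Game Theory*, 2nd ed. SIAM, 1999.

[17] R. Bott and L. W. Tu, *Differential Forms in Algebraic Topology*. Springer, 1982.
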